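# ONE ROUND, ONE STEP: A SHORT PROOF FOR VERTICAL MINIMAX FEDERATED LEARNING WITH ERROR FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated minimax learning, clients take local steps using stale and compressed information about one another's blocks. A recent paper bounds the communication rounds of two such methods, FedBCD-Max and FedBCDA, under bidirectional error feedback. It obtains linear convergence for strongly convex–strongly concave problems and an $O(T^{-1})$ rate for nonconvex–strongly concave problems, with overhead $\omega^{-2}$ for compressor parameter $\omega$. We give a short, self-contained proof of all these guarantees, including stochastic gradients, inexact maximization, dual constraints, and any number of local steps. The proof treats an entire round as one inexact proximal step and bounds both compression errors by the triangle inequality in a weighted sequence norm. All four cases then satisfy the same one-round inequality, whose potential contains no compression memory, and one summation finishes the argument.

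## 1 INTRODUCTION

In vertical federated learning (VFL), the features of a dataset, and hence the blocks of a model, are divided among $K$ clients (Liu et al., 2022). Fairness constraints and adversarial training add a maximization variable and lead to the problem

$$\min_{x=(x_1,\dots,x_K)\in\mathbb R^n}\ \max_{y\in\mathcal Y}\ F(x,y). \tag{1}$$

**Two settings.** Anonymous (2026), hereafter the *source paper*, considers two placements of $y$. The server holds it in the *global-$y$* setting, which is solved by FedBCD-Max. Each client holds one block of it in the *local-$y$* setting, which is solved by FedBCDA. Each method is analyzed for strongly convex–strongly concave (SC–SC) and nonconvex–strongly concave (NC–SC) objectives. The main theorem consists of the four resulting bounds, shown in Table 1.

Table 1: The guarantees of the source paper, reproved here.

| Case | Effective steps | Rounds $T$ | Batch size and inner tolerances |
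|---|---|---|---|
| (i) SC–SC, global-$y$ | $\alpha_x=\frac{c\omega^2}{L(1+\kappa)}$ | $\widetilde O(\kappa^2\omega^{-2}\log\frac1\epsilon)$ | $B\gtrsim\frac{\kappa^2\sigma^2}{\mu\epsilon}$, $\varepsilon_{\max}\lesssim\frac{\epsilon}{\kappa^4}$, $\varepsilon_{\rm out}\lesssim\frac\epsilon{\kappa^2}$ |
| (ii) SC–SC, local-$y$ | $\alpha_x=\alpha_y=\frac{c\omega^2}{L\kappa}$ | $\widetilde O(\kappa^2\omega^{-2}\log\frac1\epsilon)$ | $B\gtrsim\frac{\kappa^2\sigma^2}{\mu\epsilon}$ |
| (iii) NC–SC, global-$y$ | $\alpha_x=\frac{c\omega^2}{L(1+\kappa)}$ | $O\big(\frac{L(1+\kappa)\Delta_\Phi}{\omega^2\epsilon}\big)$ | $B\gtrsim\frac{\sigma^2}{\epsilon}$, $\bar\varepsilon\lesssim\frac\epsilon{\kappa L}$ |
| (iv) NC–SC, local-$y$ | $\alpha_y=\frac{c\omega^2}{L}$, $\alpha_x=\frac{\lambda\alpha_y}{c_\lambda\kappa^2}$ | $O\big(\frac{L\kappa^2\mathcal W_0}{\omega^2\epsilon}\big)$ | $B\gtrsim\frac{\kappa^2\sigma^2}{\epsilon}$ |

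Note: Any fixed constants $0<c\le1/400$ and $c_\lambda\ge400$ are allowed, and $\lambda\in[1,2]$. The symbols $\lesssim,\gtrsim$ hide universal factors. $\widetilde O$ also hides logarithms of $\kappa$ and the initial gap. The other notation is defined in Sections 3–4.

**Local updates and compressed communication.** The source paper develops ten lemmas and eight propositions for its exact and compressed methods. It handles global-$y$ through a Gronwall bound on client drift. For local-$y$, it proves decrease inequalities for single substeps and assembles them into rounds, separately in SC–SC and NC–SC. It merges the two compression errors into a weighted memory and balances that memory against three different potentials. This raises a question: *Can local steps and compression each be handled once, independently of the minimax geometry?*

**Our approach and contributions.** We show that they can. The algorithms and rates belong to the source paper, and our contribution is the proof.

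- **A round acts as one step.** Suppose a vector is close to every direction used in a round. Then the round satisfies the inequalities of one inexact proximal step along that vector (Lemma 1). This statement involves no objective function and no step-size restriction, and its conclusion does not involve the number of local steps.
- **The gradient can be evaluated where it is convenient.** The true gradient at *any* point within the round's path length is such a vector (Lemma 2). We choose the endpoint of the round or a point supplied by the mean value theorem. This removes the Gronwall estimate, the projected-ascent contraction, the transport of the dual gap, and the transfer of stationarity from substeps to rounds.
- **Compression stays outside the potential.** A tracker amplifies the motion of its target by at most $4/\omega$ in a weighted norm. Using this twice gives $\omega^{-2}$ (Lemma 3). Local drift and both compression errors are then absorbed in a single step common to all four cases.

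## 2 Related Work

**Local block methods.** FedBCD introduced multiple local updates for vertical minimization (Liu et al., 2022), and EF-VFL brought error feedback to VFL (Valdeira et al., 2025). Beznosikov et al. (2026) study compressed methods for saddle-point reformulations of vertical minimization. Balani et al. (2026) organize the analysis of per-player local methods around one round-level inequality, for unconstrained quasi-strongly monotone games with unbiased compression. The only earlier proof of the theorem considered here that we know of is in the source paper. We take from its local-$y$ analysis the idea of paying for staleness with a negative path term, an idea also familiar from asynchronous optimization (Bertsekas & Tsitsiklis, 1989).

**Potentials for minimax optimization.** The envelope facts we need are standard (Lin et al., 2020). Adding the maximization gap to the envelope is a device of Yang et al. (2020), also used in the source paper, and Hu et al. (2024) view descent–ascent as inexact descent on a merit function. Our local-$y$ SC–SC potential linearizes the function-value part of the source paper's merit. The same combination of a squared distance and a linear term appears in Malitsky (2015). Lemma 1 adapts the classical proximal-gradient argument (Beck & Teboulle, 2009; see Schmidt et al., 2011, for inexact steps). We apply that argument to a linear function over one round.

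**Error feedback and small-gain arguments.** The trackers follow EF21 (Richtárik et al., 2021), which has model-space and bidirectional versions (Gruntkowska et al., 2023; Fatkhullin et al., 2025). Their usual analysis adds the tracking error to a Lyapunov function. We instead use the small-gain principle with exponentially weighted norms, as Nedić et al. (2017) did for decentralized optimization. No result from these works is assumed in our proof.

## 3 Minimax VFL with Exact Communication

**Problem classes.** Write $z=(x,y)$ and $\mathcal Z=\mathbb R^n\times\mathcal Y$. The state $u_i$ of client $i$ is $x_i$ in global-$y$. In local-$y$ it is $(x_i,y_i)$, and $\mathcal Y=\prod_i\mathcal Y_i$. Thus the stacked state $u$ is $x$ or $z$, respectively. Define

$$\Phi(x)=\max_{y\in\mathcal Y}F(x,y),\qquad y^\star(x)=\arg\max_{y\in\mathcal Y}F(x,y),\qquad \Phi^\star=\inf_x\Phi(x).$$

**Assumption 1** (Regularity). $\mathcal Y$ is a nonempty closed convex set, and $F$ has an $L$-Lipschitz gradient on $\mathcal Z$. Each $F(x,\cdot)$ is $\mu$-strongly concave, where $0<\mu\le L$. In SC–SC, each $F(\cdot,y)$ is also $\mu$-strongly convex. In NC–SC, we require only $\Phi^\star>-\infty$.

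**Convergence criteria.** The initial state is deterministic and feasible. Put $\kappa=L/\mu$, $L_\Phi=L(1+\kappa)$, and

$$\Delta_\Phi=\Phi(x^0)-\Phi^\star,\qquad \mathcal W_0=\Delta_\Phi+\lambda[\Phi(x^0)-F(x^0,y^0)],\quad\lambda\in[1,2].$$

In SC–SC we bound the last-iterate value of $\mathrm{Gap}(x,y)=\Phi(x)-\Psi(y)$, where $\Psi(y)=\min_xF(x,y)$. In NC–SC we bound $\|\nabla\Phi(x^R)\|^2$, where $R$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

**Algorithms.** In round $t$, a mini-batch of size $B$ and the information last received determine a direction map $g_i^t(\cdot)$ for each client. Starting from $u^{t,0}=u^t$, the clients compute $g^{t,q}=(g_i^t(u_i^{t,q}))_{i=1}^K$ and update

$$x^{t,q+1}=x^{t,q}-\frac{\alpha_x}Qg_x^{t,q},\qquad y^{t,q+1}=\Pi_{\mathcal Y}\Big(y^{t,q}+\frac{\alpha_y}Qg_y^{t,q}\Big) \tag{2}$$

for $q=0,\dots,Q-1$. They then set $u^{t+1}=u^{t,Q}$.

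FedBCDA performs both updates. FedBCD-Max performs only the first. Before the mini-batch is drawn, its server finds an *$\varepsilon_t$-maximizer at $x^t$*, meaning a point $y^t\in\mathcal Y$ with $\Phi(x^t)-F(x^t,y^t)\le\varepsilon_t$. A final solve with tolerance $\varepsilon_{\rm out}$ gives $y^T$. We write $\varepsilon_{\max}$ and $\bar\varepsilon$ for the maximum and mean of $\varepsilon_0,\dots,\varepsilon_{T-1}$.

**Local directions and sampling.** Let $\mathcal F_t$ contain everything determined before the round-$t$ mini-batch, and put $\bar g^t=\mathbb E[g^{t,0}\mid\mathcal F_t]$. Let $\nabla^t$ denote $\nabla_xF(x^t,y^t)$ in global-$y$ and $\nabla F(z^t)$ in local-$y$.

**Assumption 2** (Stochastic directions). Every map $g_i^t$ is $L$-Lipschitz, and $\mathbb E[\|g^{t,0}-\bar g^t\|^2\mid\mathcal F_t]\le\sigma^2/B$. When communication is exact, $\bar g^t=\nabla^t$.

**Theorem 1** (Exact communication; Anonymous, 2026, Theorem 1). *Let Assumptions 1–2 hold, let $Q\ge1$, and choose the parameters in Table 1 with $\omega=1$. In each case, the expected convergence criterion is at most $\epsilon$ after the listed number of rounds.*

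## 4 Bidirectional Error Feedback

**Bidirectional tracking.** With error feedback (EF), the server knows only an estimate $\widehat u^t$ of $u^t$. From it the server forms messages $m^t=M(\widehat u^t)$, and the clients build their maps $g_i^t$ from an estimate $\widehat m^t$ of these messages. The estimates start at $\widehat u^0=u^0$ and $\widehat m^0=m^0$, and evolve by

$$\widehat u_i^{t+1}=\widehat u_i^t+\mathcal C_i^{\rm up}(u_i^{t+1}-\widehat u_i^t),\qquad \widehat m_i^{t+1}=\widehat m_i^t+\mathcal C_i^{\rm down}(m_i^{t+1}-\widehat m_i^t). \tag{3}$$

The last round omits the downlink. Both EF methods keep the updates (2). In EF-FedBCD-Max, the server's approximate maximizers, including $y^T$, are computed at $\widehat u^t$ in place of $x^t$. Denote the tracking errors by

$$a_t=\|u^t-\widehat u^t\|,\qquad b_t=\|m^t-\widehat m^t\|. \tag{4}$$

**Assumption 3** (Messages and compressors).

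1. $M$ is $1$-Lipschitz on a domain containing all reachable trackers.
2. $\|\bar g^t-\nabla^t\|\le L(a_t+b_t)$.
3. For some $\omega\in(0,1]$, each compressor call satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\omega)\|v\|^2$, conditionally on its input and the past.

Assumptions 1–3 follow from those of the source paper, as made explicit in its Appendix A.2. In particular, item 2 is the sum of its two stacked reconstruction bounds.

**Theorem 2** (Bidirectional error feedback; Anonymous, 2026, Theorem 2). *Let Assumptions 1–3 hold, let $Q\ge1$, and choose the parameters in Table 1.*

(i) ***SC–SC, global-$y$.*** *EF-FedBCD-Max has $\mathbb E\,\mathrm{Gap}(x^T,y^T)\le\epsilon$ for $T=\widetilde O(\kappa^2\omega^{-2}\log(1/\epsilon))$.*

(ii) ***SC–SC, local-$y$.*** *EF-FedBCDA has $\mathbb E\,\mathrm{Gap}(z^T)\le\epsilon$ for $T=\widetilde O(\kappa^2\omega^{-2}\log(1/\epsilon))$.*

(iii) ***NC–SC, global-$y$.*** *EF-FedBCD-Max has $\mathbb E\|\nabla\Phi(x^R)\|^2\le\epsilon$ for $T=O(L(1+\kappa)\Delta_\Phi/(\omega^2\epsilon))$.*

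(iv) ***NC–SC, local-$y$.*** *EF-FedBCDA has $\mathbb E\|\nabla\Phi(x^R)\|^2\le\epsilon$ for $T=O(L\kappa^2\mathcal W_0/(\omega^2\epsilon))$.*

Both theorems are proved in Appendix A.

**Remark 1** (Strength of the statement). The source paper states its steps up to universal factors and leaves the batch-size and tolerance requirements to its appendix. Table 1 displays them. Theorem 3 below also recovers the form of its finite-time bounds, including the noise and inner-solver terms, with different numerical constants in the bounds and step limits. In case (i), its prefactor is of order $\kappa^2/\omega$ at the stated step, whereas ours is $7\kappa^2$. Our batch sizes and tolerances therefore do not depend on $\omega$.

**Remark 2** (Interpretation of the step sizes). A direction error of size $e$ sustains motion of order $\gamma\alpha e$ per round, where $\alpha$ is the effective step and $\gamma$ measures the sensitivity of the dynamics. Motion of size $\ell$ produces direction errors of order $\Lambda\omega^{-2}\ell$, where $\Lambda$ is the Lipschitz constant of the field being followed. The loop is stable when $\alpha\gamma\Lambda\omega^{-2}$ is small. Together with the time-scale ratio in case (iv), this one condition gives every step size in Table 1.

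## 5 Conclusion

The communication guarantees of FedBCD-Max and FedBCDA follow from three elementary lemmas, one inequality per round, and one summation. Local steps enter through the path length of a round, and compression enters through a bound on the gain of a tracker. Only the one-round inequality and the final conversion to the convergence criterion differ among the four cases. Exact communication needs no separate analysis.

## A Complete Proofs

### A.1 Notation used in the proof

We compare the clients' signed directions $d^{t,q}$ with an ideal field $G$:

$$\begin{aligned}&\text{global-}y:&&d^{t,q}=g_x^{t,q},&&G=\nabla\Phi;\\ &\text{local-}y:&&d^{t,q}=(g_x^{t,q},-g_y^{t,q}),&&G=(\nabla_xF,-\nabla_yF).\end{aligned}$$

The path length of round $t$ is $\ell_t=\sum_{q<Q}\|u^{t,q+1}-u^{t,q}\|$. Table 2 lists the quantities that depend on the case, with $z^\star$ the saddle point. We write $V_t=V(u^t)$.

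Table 2: Parameters and potentials.

| Case | $\alpha$ | $\Lambda$ | $\gamma$ | $\rho$ | Potential $V$ | Residual $r_t$ |
|---|---|---|---|---|---|---|
| (i) | $\alpha_x$ | $L_\Phi$ | $1$ | $\mu\alpha/4$ | $\Phi(x)-\Phi^\star$ | $0$ |
| (ii) | $\alpha_x=\alpha_y$ | $L$ | $2\kappa$ | $\mu\alpha/4$ | $\langle G(z^\star),z-z^\star\rangle+\kappa L\Vert z-z^\star\Vert^2$ | $0$ |
| (iii) | $\alpha_x$ | $L_\Phi$ | $1$ | $0$ | $\Phi(x)-\Phi^\star$ | $\frac{\alpha_x}8\Vert\nabla\Phi(x^t)\Vert^2$ |
| (iv) | $\alpha_y$ | $L$ | $1$ | $0$ | $2\Phi(x)-F(x,y)-\Phi^\star$ | $\frac{\alpha_x}8\Vert\nabla\Phi(x^t)\Vert^2$ |

Throughout, Assumptions 1–3 hold and the steps satisfy

$$\alpha\le\frac{\omega^2}{200\gamma\Lambda},\qquad\text{and in case (iv) also}\quad\alpha_x\le\frac{\alpha}{200\kappa^2}. \tag{5}$$

In particular, $\mu\alpha\le L\alpha\le1/4$ and $\rho\le\omega/2$.

### A.2 Finite-time statement

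**Theorem 3** (Finite-time bounds). *Under (5), for all $Q,T\ge1$, cases (i)–(iv) satisfy, respectively,*

$$\mathbb E\,\mathrm{Gap}(x^T,y^T)\le7\kappa^2\Big[\exp\Big(-\frac{\mu\alpha T}8\Big)\Delta_\Phi+\frac{16\sigma^2}{\mu B}+32\kappa^2\varepsilon_{\max}\Big]+4\kappa^2\varepsilon_{\rm out}, \tag{6}$$

$$\mathbb E\,\mathrm{Gap}(z^T)\le2\kappa^2\exp\Big(-\frac{\mu\alpha T}8\Big)\mathrm{Gap}(z^0)+\frac{32\kappa^2\sigma^2}{\mu B}, \tag{7}$$

$$\mathbb E\|\nabla\Phi(x^R)\|^2\le\frac{8\Delta_\Phi}{\alpha_xT}+\frac{32\sigma^2}B+64\kappa L\bar\varepsilon, \tag{8}$$

$$\mathbb E\|\nabla\Phi(x^R)\|^2\le\frac{8\mathcal W_0}{\alpha_xT}+\frac{16\alpha_y}{\alpha_x}\cdot\frac{\sigma^2}B. \tag{9}$$

### A.3 Common technical tools

#### A.3.1 Elementary convexity facts

Strong concavity and the optimality of $y^\star(x)$ give, for $y\in\mathcal Y$,

$$\mu\|y-y^\star(x)\|^2\le\langle-\nabla_yF(x,y),y-y^\star(x)\rangle,\qquad \frac\mu2\|y-y^\star(x)\|^2\le\Phi(x)-F(x,y). \tag{10}$$

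Take $y=y^\star(x')$ in the first inequality and add $0\le\langle\nabla_yF(x',y),y-y^\star(x)\rangle$. This shows that $y^\star$ is $\kappa$-Lipschitz. The difference $\Phi(x')-\Phi(x)$ lies between the values of $F(x',\cdot)-F(x,\cdot)$ at $y^\star(x)$ and at $y^\star(x')$. Hence $\nabla\Phi(x)=\nabla_xF(x,y^\star(x))$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz. Thus $G$ is $\Lambda$-Lipschitz in every case.

If $y$ is an $\varepsilon$-maximizer at $\widehat x$, the second inequality in (10) gives, for every $x$,

$$\|\nabla_xF(x,y)-\nabla\Phi(x)\|\le L\|y-y^\star(x)\|\le\sqrt{2\kappa L\varepsilon}+\kappa L\|x-\widehat x\|. \tag{11}$$

In SC–SC, both $\Phi$ and $F(\cdot,y)$ are $\mu$-strongly convex on $\mathbb R^n$. The usual gradient bounds for smooth strongly convex functions read

$$2\mu(\Phi-\Phi^\star)\le\|\nabla\Phi\|^2\le2L_\Phi(\Phi-\Phi^\star),\qquad 2\mu\,[F(x,y)-\Psi(y)]\le\|\nabla_xF(x,y)\|^2. \tag{12}$$

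In case (ii), put $h(z)=\langle G(z^\star),z-z^\star\rangle$. This is nonnegative on $\mathcal Z$ by optimality of $z^\star$. For feasible $z=(x,y)$ and $w=(x',y')$, adding the strong convexity and concavity inequalities at $z$ gives

$$F(x,y')-F(x',y)\le\langle G(z),z-w\rangle-\frac\mu2\|z-w\|^2. \tag{13}$$

With $D=\|z-z^\star\|$, it follows that

$$\langle G(z),z-z^\star\rangle\ge h(z)+\mu D^2,\qquad \mathrm{Gap}(z)\le V(z)\le2\kappa^2\,\mathrm{Gap}(z). \tag{14}$$

For the first inequality, add (13) for the pairs $(z,z^\star)$ and $(z^\star,z)$. For the second, bound the right side of (13) by

$$h(z)-h(w)+LD\|z-w\|-\frac\mu2\|z-w\|^2\le h(z)+\frac{\kappa L}2D^2$$

and maximize over $w$. For the third, (13) for $(z^\star,z)$ gives $\mathrm{Gap}(z)\ge h(z)+\mu D^2/2$, and we multiply by $2\kappa^2$.

Note that $V\ge0$ in all four cases.

#### A.3.2 A round acts as one step

Given directions $d_0,\dots,d_{Q-1}$, call a vector $p$ **$e$-close** if $\|p-d_q\|\le e$ for every $q$. The next lemma is deterministic and the directions are arbitrary, so $p$ may be chosen after seeing the whole path.

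**Lemma 1** (One round). *Let $S$ be closed and convex, $v_0\in S$, $\alpha>0$, and $v_{q+1}=\Pi_S(v_q-\frac\alpha Qd_q)$ for $q<Q$. Let $\ell=\sum_q\|v_{q+1}-v_q\|$ be the path length and $s=\ell/\alpha$ the speed. If $p$ is $e$-close, then:*

(a) $\langle p,v_Q-v_0\rangle\le\frac\alpha2(e^2-s^2)$.

(b) *For every $w\in S$,*
$$\langle p,v_Q-w\rangle\le\frac{\|v_0-w\|^2-\|v_Q-w\|^2}{2\alpha}+e\,(\|v_Q-w\|+2\ell).$$

(c) *If $S$ is the whole space and $p'$ is also $e$-close, then*
$$\langle p,v_Q-v_0\rangle+\frac\alpha8\|p'\|^2\le\alpha e^2-\frac{\ell^2}{4\alpha}.$$

*Proof.* Put $\eta=\alpha/Q$ and $\delta_q=\|v_{q+1}-v_q\|$. For $w\in S$, the projection satisfies $\langle v_q-\eta d_q-v_{q+1},v_{q+1}-w\rangle\ge0$. Replacing $d_q$ by $p$ yields

$$\langle p,v_{q+1}-w\rangle\le\frac{\|v_q-w\|^2-\|v_{q+1}-w\|^2-\delta_q^2}{2\eta}+e\|v_{q+1}-w\|. \tag{15}$$

With $w=v_q$, this becomes

$$\langle p,v_{q+1}-v_q\rangle\le e\delta_q-\delta_q^2/\eta. \tag{16}$$

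Sum (16) and use $\sum_q\delta_q^2\ge\ell^2/Q$. The result is $\langle p,v_Q-v_0\rangle\le\alpha(es-s^2)$, which implies (a).

Summing (16) only over the steps after $q$ gives $\langle p,v_Q-v_{q+1}\rangle\le e\ell$. Add this to (15), use $\|v_{q+1}-w\|\le\|v_Q-w\|+\ell$, and average over $q$. The squared distances telescope, proving (b).

Without constraints, $(v_0-v_Q)/\alpha$ is the mean of the $d_q$, so $\|p'\|\le e+s$. Adding $\frac\alpha8\|p'\|^2\le\frac\alpha4(e^2+s^2)$ to (a) proves (c). □

#### A.3.3 Every nearby gradient is close

Define $\nu_t=\|g^{t,0}-\bar g^t\|$ in local-$y$, so that $\mathbb E\nu_t^2\le\sigma^2/B$. In global-$y$, define $\nu_t=\|g^{t,0}-\bar g^t\|+\sqrt{2\kappa L\varepsilon_t}$, so that $\mathbb E\nu_t^2\le2\sigma^2/B+4\kappa L\varepsilon_t$. All errors of round $t$ are collected in

$$e_t=\nu_t+\Lambda(2\ell_t+a_t+b_t). \tag{17}$$

**Lemma 2** (Direction error). *For every feasible $u$ with $\|u-u^t\|\le\ell_t$, the vector $G(u)$ is $e_t$-close to the directions of round $t$.*

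*Proof.* By Assumption 3(2), together with (11) in global-$y$,

$$\|d^{t,0}-G(u^t)\|\le\nu_t+\Lambda(a_t+b_t). \tag{18}$$

Each $g_i^t$ is $L$-Lipschitz in its own block, so $\|d^{t,q}-d^{t,0}\|\le L\|u^{t,q}-u^t\|\le\Lambda\ell_t$. Finally, $\|G(u)-G(u^t)\|\le\Lambda\ell_t$. □

These quantities have finite second moments, by induction on $t$. If $u^t,a_t,b_t$ are square integrable, then so is $d^{t,0}$ by (18). Substep $q$ has length at most $\alpha(\|d^{t,0}\|+L\|u^{t,q}-u^t\|)$, so $\ell_t$ and $u^{t+1}$ are square integrable. Assumption 3 then gives the same for the next tracking errors.

#### A.3.4 The gain of two trackers

For a random sequence $f=(f_t)_{t<T}$, define the norm $\|f\|_\rho=\big(\sum_{t<T}(1+\rho)^t\,\mathbb Ef_t^2\big)^{1/2}$.

**Lemma 3** (Tracking). *We have*

$$\|e\|_\rho\le\|\nu\|_\rho+\frac{32\Lambda}{\omega^2}\|\ell\|_\rho,\qquad (1+\rho)^T\,\mathbb Ea_T^2\le\frac{16}{\omega^2}\|\ell\|_\rho^2.$$

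*Proof.* Suppose $f_0=0$ and $\mathbb Ef_{t+1}^2\le(1-\omega)\mathbb E(f_t+k_t)^2$ for $t<T-1$. Since $(1+\rho)(1-\omega)\le(1-\omega/4)^2$, summation and the triangle inequality give $\|f\|_\rho\le(1-\omega/4)(\|f\|_\rho+\|k\|_\rho)$. Equivalently,

$$\|f\|_\rho+\|k\|_\rho\le\frac4\omega\|k\|_\rho. \tag{19}$$

The stacked uplink input in (3) has norm at most $a_t+\ell_t$. Therefore

$$\mathbb Ea_{t+1}^2\le(1-\omega)\mathbb E(a_t+\ell_t)^2\qquad(t<T).$$

By (19), $A:=\|a\|_\rho+\|\ell\|_\rho\le4\|\ell\|_\rho/\omega$. The case $t=T-1$ of the last display gives $(1+\rho)^T\mathbb Ea_T^2\le A^2$, which is the second claim.

Since $M$ is $1$-Lipschitz, the downlink target moves by at most

$$k_t:=\|\widehat u^{t+1}-\widehat u^t\|\le a_{t+1}+(a_t+\ell_t).$$

Thus $\|k\|_\rho\le2A$. The downlink input has norm at most $b_t+k_t$, so (19) gives $\|b\|_\rho\le(4/\omega-1)\,2A$. Consequently,

$$\|2\ell+a+b\|_\rho\le2A+\|b\|_\rho\le\frac{8A}\omega\le\frac{32}{\omega^2}\|\ell\|_\rho.$$

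The first claim follows from (17). □

### A.4 The one-round inequality

**Proposition 1.** *In all four cases, on every sample path,*

$$(1+\rho)V_{t+1}+r_t+\frac{\ell_t^2}{8\alpha}\le V_t+\gamma^2\alpha e_t^2. \tag{20}$$

*Proof.* Drop the index $t$ and mark the end of the round by $+$.

**Cases (i) and (iii).** By the mean value theorem, $V^+-V=\langle\nabla\Phi(x'),x^+-x\rangle$ for some $x'\in[x,x^+]$. By Lemma 2, the gradient of $\Phi$ is $e$-close everywhere on this segment. Lemma 1(c) therefore gives

$$V^+-V+\frac\alpha8\|\nabla\Phi(x'')\|^2\le\alpha e^2-\frac{\ell^2}{4\alpha}\qquad\text{for }x''\in\{x,x^+\}.$$

For (iii), take $x''=x$. For (i), take $x''=x^+$ and use $\|\nabla\Phi(x^+)\|^2\ge2\mu V^+$.

**Case (ii).** Apply Lemma 1 on $\mathcal Z$. Put $s=\ell/\alpha$, $D_0=\|z-z^\star\|$, and $D=\|z^+-z^\star\|$. The vector $G(z^+)$ is $e$-close, so $G(z^\star)$ is $(e+LD)$-close. Use part (a) with $p=G(z^\star)$, and part (b) with $p=G(z^+)$ and $w=z^\star$. In view of (14), they give

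$$\frac{h(z^+)-h(z)}\alpha\le e^2+L^2D^2-\frac{s^2}2,\qquad \frac{D^2-D_0^2}{2\alpha}\le-h(z^+)-\mu D^2+eD+2\alpha es.$$

Add $2\kappa L$ times the second inequality to the first. The two cross terms satisfy

$$2\kappa LeD\le2\kappa^2e^2+\frac{L^2D^2}2,\qquad 4\alpha L\kappa es\le\kappa es\le\kappa^2e^2+\frac{s^2}4.$$

Since $\kappa L\mu=L^2$ and $h\ge0$, we obtain

$$\frac{V^+-V}\alpha\le-2\kappa L\,h(z^+)-\frac{L^2D^2}2+4\kappa^2e^2-\frac{s^2}4\le-\frac\mu2V^++\gamma^2e^2-\frac{s^2}4.$$

This implies (20).

**Case (iv).** Apply Lemma 1 separately to the $x$-path, with step $\alpha_x$ and length $\ell_x$, and to the $y$-path, with step $\alpha$ and length $\ell_y$. Put $s=\ell_y/\alpha$. We evaluate the change in $V$ along the segments $(x,y)\to(x,y^+)\to(x^+,y^+)$. All their points are feasible and within $\ell$ of $z$, so Lemma 2 applies to them.

Since $\nabla_yV=-\nabla_yF$, the mean value theorem and part (a) give

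$$V(x,y^+)-V(x,y)\le\frac\alpha2(e^2-s^2). \tag{21}$$

Now fix $x'\in[x,x^+]$ and let $D=\|y^+-y^\star(x')\|$. Use (10) and part (b) with $p=-\nabla_yF(x',y^+)$ and $w=y^\star(x')$:

$$\mu D^2\le\frac{(D+\ell_y)^2-D^2}{2\alpha}+e(D+2\ell_y)\le(s+e)(D+2\ell_y).$$

If $D>2\ell_y$, this gives $\mu D\le2(s+e)$. Otherwise $\mu D\le2\mu\alpha s\le2s$. In both cases,

$$\|\nabla\Phi(x')-\nabla_xF(x',y^+)\|\le LD\le2\kappa(s+e).$$

The vector $\nabla_xF(x',y^+)$ is $e$-close to the $x$-directions. Hence, for every $x'\in[x,x^+]$, both $\nabla\Phi(x')$ and $\nabla_xV(x',y^+)=2\nabla\Phi(x')-\nabla_xF(x',y^+)$ are $5\kappa(s+e)$-close to them. The mean value theorem, part (c) with $p'=\nabla\Phi(x)$, and (5) give

$$V(x^+,y^+)-V(x,y^+)+r\le25\kappa^2\alpha_x(s+e)^2-\frac{\ell_x^2}{4\alpha_x}\le\frac\alpha4(s^2+e^2)-\frac{\ell_x^2}{4\alpha}.$$

Adding (21) yields $V^+-V+r\le\alpha e^2-(\ell_x^2+\ell_y^2)/(4\alpha)$. Since $\ell\le\ell_x+\ell_y$, this proves (20). □

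### A.5 Proofs of the theorems

*Proof of Theorem 3.* By Lemma 3 and (5),

$$\gamma^2\alpha\|e\|_\rho^2\le2\gamma^2\alpha\|\nu\|_\rho^2+2\Big(\frac{32}{200}\Big)^2\frac{\|\ell\|_\rho^2}\alpha\le2\gamma^2\alpha\|\nu\|_\rho^2+\frac{\|\ell\|_\rho^2}{16\alpha}.$$

Multiply (20) by $(1+\rho)^t$, sum over $t<T$, and take expectations. With the preceding bound, this gives

$$(1+\rho)^T\,\mathbb EV_T+\sum_{t<T}\mathbb Er_t+\frac{\|\ell\|_\rho^2}{16\alpha}\le V_0+2\gamma^2\alpha\|\nu\|_\rho^2. \tag{22}$$

It remains to read off the convergence criteria.

**NC–SC.** Here $\rho=0$ and $\sum_t\mathbb Er_t=\frac{\alpha_xT}8\mathbb E\|\nabla\Phi(x^R)\|^2$. We have $V_0=\Delta_\Phi$ in (iii) and $V_0\le\mathcal W_0$ in (iv). Inserting the bounds on $\mathbb E\nu_t^2$ into (22) gives (8) and (9).

**SC–SC.** Divide (22) by $(1+\rho)^T$, and use $(1+\rho)^{-T}\le\exp(-\rho T/2)$ and $\sum_{t<T}(1+\rho)^{t-T}\le1/\rho$. The right side is then at most

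$$H:=\exp\Big(-\frac{\mu\alpha T}8\Big)V_0+\frac{8\gamma^2}\mu\max_{t<T}\mathbb E\nu_t^2.$$

In case (ii), $\mathbb EV_T\le H$ and (14) give (7).

In case (i), $H$ is at most the bracket in (6). Put $U=V_T+\frac{L_\Phi}2a_T^2$. The second part of Lemma 3 and (5) give

$$(1+\rho)^T\frac{L_\Phi}2\,\mathbb Ea_T^2\le\frac{\|\ell\|_\rho^2}{16\alpha},$$

so (22) implies $\mathbb EU\le H$. The output $y^T$ is an $\varepsilon_{\rm out}$-maximizer at $\widehat x=\widehat u^T$. By (11) at $x=\widehat x$, the Lipschitz continuity of $\nabla\Phi$, and (12),

$$\|\nabla_xF(\widehat x,y^T)\|^2\le\Big(\sqrt{2\kappa L\varepsilon_{\rm out}}+L_\Phi a_T+\sqrt{2L_\Phi V_T}\Big)^2\le6\kappa L\varepsilon_{\rm out}+6L_\Phi U.$$

Also, $\Phi^\star\le\Phi(\widehat x)\le F(\widehat x,y^T)+\varepsilon_{\rm out}$. Using (12) once more, and $L_\Phi/\mu\le2\kappa^2$, we get

$$\mathrm{Gap}(x^T,y^T)=V_T+\Phi^\star-\Psi(y^T)\le V_T+\varepsilon_{\rm out}+\frac{\|\nabla_xF(\widehat x,y^T)\|^2}{2\mu}\le7\kappa^2U+4\kappa^2\varepsilon_{\rm out}.$$

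Taking expectations proves (6). □

*Proof of Theorems 1 and 2.* The steps in Table 1 satisfy (5), and $\alpha_y/\alpha_x\le c_\lambda\kappa^2$ in case (iv). The listed batch sizes and tolerances make the noise and inner-solver terms in each of (6)–(9) total at most $\epsilon/2$. The remaining term is at most $\epsilon/2$ once $T$ is at least, respectively,

$$\frac8{\mu\alpha}\log\frac{14\kappa^2\Delta_\Phi}\epsilon,\qquad \frac8{\mu\alpha}\log\frac{4\kappa^2\,\mathrm{Gap}(z^0)}\epsilon,\qquad \frac{16\Delta_\Phi}{\alpha_x\epsilon},\qquad \frac{16\mathcal W_0}{\alpha_x\epsilon}.$$

Substituting the steps proves Theorem 2. Exact communication satisfies Assumption 3 with $M$ and all compressors equal to the identity, so that $a_t=b_t=0$ and $\omega=1$. Theorem 1 follows. □
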